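\documentclass[12pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2.5cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\cZ}{\mathcal{Z}(\beta,L)}
\newcommand{\cD}{\mathcal{D}(\beta,L)}

\title[Minimax estimation of quantile inequality curves]{Minimax estimation of quantile inequality curves when only the curve is smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quantile versions of the Zenga and $D$ curves exist for every distribution of positive incomes, but the known rates of convergence of their estimators rely on conditions on the density.
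We determine how accurately these curves can be estimated from $n$ independent observations when the curve has H\"older smoothness $\beta>0$ and the distribution is otherwise arbitrary.
For the quantile $D$ curve the usual plug-in estimators attain the minimax rate.
For the quantile Zenga curve they attain it for no $\beta$: their maximal mean integrated square error is of order $n^{-1/2}$, whereas the minimax rate is $n^{-(2\beta+1)/(2\beta+2)}$.
When the error is integrated over a compact subinterval of $(0,1)$, we find the exact asymptotic minimax constant for every $\beta$.
We also obtain the optimal rates for this curve in the presence of outliers, and show that adaptation to an unknown $\beta$ from a bounded range costs a logarithmic factor.
The same minimax rate, with its own exact constant on compact intervals around the median, holds for the quantile treatment effect curve of two equally large samples of bounded outcomes.
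\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Zenga curve \cite{Zenga2007} and the $D$ curve \cite{Davydov2020} compare the mean incomes of poorer and richer parts of a population.
Such comparisons need a finite expected value, and inequality measures built on means react strongly to a few extreme observations \cite{Cowell1996}.
Replacing the means by medians leads to the quantile curves $qZ$ and $qD$, which exist for every distribution of positive incomes (see \cite{Prendergast2016}, \cite{Prendergast2018}, \cite{JRP2023} and \cite{Brazauskas2024}).

Jokiel-Rokita and Pi\k{a}tek \cite{JRP2023} studied four plug-in estimators of these curves.
They obtained consistency for continuous distributions with support $(0,\infty)$, and Gaussian limits under a further condition on the density.
They also ranked the estimators by their simulated mean integrated square error (MISE).
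Later work deals with parametric models \cite{Piatek2023} and grouped data \cite{JRP2026}.
To our knowledge, two basic questions have remained open.
How accurately can the curves be estimated when nothing is known about the density?
Can any estimator do substantially better than the plug-in ones?

We answer both questions under the single assumption that the estimated curve has H\"older smoothness $\beta>0$ with a constant $L$.
The distribution itself may have atoms, gaps and arbitrarily heavy tails.
For $qD$ the plug-in estimators have the optimal rate, and it equals $n^{-1}$ as soon as $\beta\geq1$.
For $qZ$ their MISE can be of order $n^{-1/2}$ even if the curve is constant, and much better estimators exist.
Our main result, Theorem~\ref{th:exact}, says that the minimax MISE for $qZ$ on any fixed interval $[a,b]\subset(0,1)$ equals
\begin{equation*}
(1+o(1))\,G_\beta\,S_\beta\,L^{1/(\beta+1)}\,(e^2n)^{-(2\beta+1)/(2\beta+2)}.
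\end{equation*}
Here $G_\beta$ is the best constant in an interpolation inequality, and $S_\beta$ comes from the estimation of a bounded normal mean.
The rate is faster than the familiar $n^{-2\beta/(2\beta+1)}$ of regression and density estimation, but it is not parametric for any finite $\beta$.

The reason is that sampling moves a quantile function horizontally, by an amount of order $n^{-1/2}$ which is almost constant on short intervals.
Where the quantile function is steep, the error of the empirical curve is therefore an observable profile multiplied by a single Gaussian variable.
Smoothness of the curve confines this variable to an observable interval, and what remains is a one-dimensional problem.

Section~\ref{sec:curves} introduces the curves and their smoothness classes, and Section~\ref{sec:estimators} the estimators.
The plug-in estimators are analysed in Section~\ref{sec:plugin}.
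Section~\ref{sec:rates} gives the minimax rates for $qZ$ on the whole of $(0,1)$, also with outliers and with unknown smoothness.
The exact constant is derived in Section~\ref{sec:exact}.
Section~\ref{sec:qte} carries the result over to quantile treatment effects, and Section~\ref{sec:concluding} lists the questions which remain open.

\section{Quantile inequality curves and their smoothness classes}\label{sec:curves}

Let $F$ be any distribution on $(0,\infty)$, and let $Q$ be its left-continuous quantile function.
In the notation of \cite{JRP2023}, the quantile Zenga curve and the quantile $D$ curve are
\begin{equation*}
qZ(p;Q)=1-\frac{Q(p/2)}{Q((1+p)/2)},\quad p\in(0,1),
\end{equation*}
and
\begin{equation*}
qD(p;Q)=1-\frac{Q(p/2)}{Q(1-p/2)},\quad p\in(0,1].
\end{equation*}
It will be convenient to work with the ratios $R=1-qZ$ and $R^D=1-qD$, and with
\begin{equation*}
H(x)=\log Q(x/2),\qquad x\in(0,2).
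\end{equation*}
Every nondecreasing left-continuous real function $H$ on $(0,2)$ corresponds to a distribution, and
\begin{equation}\label{e:RH}
R(p)=e^{H(p)-H(p+1)},\qquad R^D(p)=e^{H(p)-H(2-p)}.
\end{equation}

The two terms in the exponent of $R^D$ move in the same direction as $p$ grows, so smoothness of $qD$ limits the growth of $H$.
In the exponent of $R$ they move in opposite directions and can cancel.
For example, $qZ$ is constant whenever $H(x+1)=H(x)+1$, however irregular $H$ may be.
Thus $qZ$, unlike the classical Zenga curve, does not determine the distribution up to scale, and its smoothness does not imply any smoothness of $F$.

For $\beta>0$ denote
\begin{equation*}
\ell=\lceil\beta\rceil-1,\qquad \beta'=\min(\beta,1),\qquad \theta=\frac{\beta}{\beta+1},
\end{equation*}
so that $1+\theta=(2\beta+1)/(\beta+1)$.
The H\"older seminorm of a function $g$ on an interval $I$ is
\begin{equation*}
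[g]_{\beta,I}=\sup_{x,y\in I,\ x\neq y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{\beta-\ell}}.
\end{equation*}
It is infinite if $g^{(\ell)}$ does not exist, and we omit $I$ if it is the whole domain of $g$.
For $L>0$ we consider the classes
\begin{equation*}
\cZ=\{F:[qZ(\cdot;Q)]_\beta\leq L\},\qquad \cD=\{F:[qD(\cdot;Q)]_\beta\leq L\}.
\end{equation*}
Assuming that a contrast is smoother than its components is common in the estimation of conditional treatment effects (see e.g.\ \cite{Kennedy2024}).
Here no smoothness of the components is assumed at all.

We write $\|\cdot\|_r$ for the $L_r$ norm.
The letters $C$ and $c$ denote positive constants which may depend on $\beta$, $L$ and other quantities fixed in a statement, but not on $n$ or $F$.
The symbol $\asymp$ means equality up to such constants.
We will use a standard interpolation inequality.

\begin{lemma}\label{l:interp}
If $I$ is an interval of length $\lambda$ and $[g]_{\beta,I}<\infty$, then
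\begin{equation}\label{e:interp}
\max_{0\leq j\leq\ell}\lambda^j\sup_I|g^{(j)}|\leq C\Big(\frac1\lambda\int_I|g|+\lambda^\beta[g]_{\beta,I}\Big),
\end{equation}
where $C$ depends only on $\beta$.
If $g\colon(0,1)\to[-2,2]$ and $[g]_\beta\leq2L$, then $[g]_{\beta'}\leq C$ and
\begin{equation}\label{e:GN}
\|g\|_r\leq C\|g\|_1^{(\beta+1/r)/(\beta+1)},\qquad 1\leq r\leq\infty.
\end{equation}
\end{lemma}
\begin{proof}
By rescaling we may take $\lambda=1$ in (\ref{e:interp}).
The difference between $g$ and its Taylor polynomial of degree $\ell$, together with its first $\ell$ derivatives, is bounded by $[g]_{\beta,I}$.
All norms on the polynomials of degree at most $\ell$ are equivalent, and this gives (\ref{e:interp}).
The bound on $[g]_{\beta'}$ follows by taking $I=(0,1)$.
Intervals of length $(\|g\|_1/2)^{1/(\beta+1)}$ give $\|g\|_\infty\leq C\|g\|_1^\theta$.
Finally, $\|g\|_r\leq\|g\|_1^{1/r}\|g\|_\infty^{1-1/r}$.
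\end{proof}

\section{Nonparametric estimators of the quantile inequality curves}\label{sec:estimators}

Let $X_1,\ldots,X_n$ be a random sample from $F$.
For an estimator $\widehat{qZ}$ of $qZ$ put
\begin{equation*}
\MISE_{a,b}(\widehat{qZ})=\E\int_a^b\big[\widehat{qZ}(p)-qZ(p;Q)\big]^2dp,\qquad \MISE=\MISE_{0,1},
\end{equation*}
and similarly for other curves.
Infima over estimators always extend over all measurable functions of the data.

Denote by $\widehat Q_n^E$ the empirical quantile function, and by $R_n$ and $H_n$ the functions $R$ and $H$ computed from it.
Let $\widetilde Q_n$ be any nondecreasing estimator of $Q$ with values in $[X_{1:n},X_{n:n}]$ such that
\begin{equation}\label{e:plug}
\widehat Q_n^E(u-1/n)\leq\widetilde Q_n(u)\leq\widehat Q_n^E(u+1/n).
\end{equation}
Each inequality of this kind is required whenever its arguments lie in $(0,1)$.
By \emph{plug-in estimators} we mean $\widetilde{qZ}_n=qZ(\cdot;\widetilde Q_n)$ and $\widetilde{qD}_n=qD(\cdot;\widetilde Q_n)$.
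Condition (\ref{e:plug}) holds for $\widehat Q_n^E$ and for linear interpolation of the order statistics at plotting positions $p_k\in((k-1)/n,k/n)$.
It therefore covers the four estimators of \cite{JRP2023}: the empirical one and those with the Hazen, Hyndman--Fan and Weibull--Gumbel positions (see \cite{Hyndman1996}).

We propose two further estimators of $qZ$.
The \emph{projection estimator} is $\widehat{qZ}_n^P=1-R_n^P$, where $R_n^P$ is a measurably chosen minimiser of
\begin{equation*}
\|g-R_n\|_1\quad\text{over all }g\colon(0,1)\to[0,1]\text{ with }[g]_\beta\leq L.
\end{equation*}
The minimum is attained, because this set of functions is compact in the supremum norm.

The \emph{adaptive estimator} needs only an integer upper bound $\bar\beta$ for $\beta$.
Let $n\geq2$ and $\lambda_n=12\sqrt{\log n/n}$.
Denote by $\mathcal P_N$ the piecewise polynomials of degree less than $\bar\beta$ on $N$ equal subintervals of $(0,1)$.
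Let $\widehat N$ be the smallest $N\in\{1,2,4,\ldots\}$ for which some $P\in\mathcal P_N$ satisfies
\begin{equation}\label{e:adapt}
\int_0^1\big(|R_n-P|-N\lambda_n\big)_+\leq\lambda_n.
\end{equation}
Take such a $P$, and let $R_n^A(p)$ be the point of $[P(p)-\widehat N\lambda_n,P(p)+\widehat N\lambda_n]$ nearest to $R_n(p)$.
The estimator $\widehat{qZ}_n^A$ is $1-R_n^A$, truncated to $[0,1]$.
A third estimator, which attains the minimax constant with any prescribed accuracy, is constructed in Section~\ref{sec:exact}.

In the proofs we write $X_i=Q(U_i)$, with $U_i$ independent and uniform on $(0,1)$.
Then $\widehat Q_n^E=Q\circ V_n$, where $V_n$ is the empirical quantile function of the $U_i$.
Put $\Delta_n=\sup_u|V_n(u)-u|$.
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart1990} states that
\begin{equation}\label{e:DKW}
\mathbb P(\Delta_n>t)\leq2e^{-2nt^2},\qquad t>0.
\end{equation}
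In particular, $\E\Delta_n^q=O(n^{-q/2})$ for every $q>0$.

\section{Properties of the plug-in estimators}\label{sec:plugin}

Our starting point is that the $qZ$ curve is stable in $L_1$, uniformly over all distributions.

\begin{lemma}\label{l:L1}
Let $Q^*$ be a positive nondecreasing function on $(0,1)$ such that
\begin{equation}\label{e:sandwich}
Q(u-\delta)\leq Q^*(u)\leq Q(u+\delta).
\end{equation}
Then $\|qZ(\cdot;Q^*)-qZ(\cdot;Q)\|_1\leq12\delta$.
\end{lemma}
\begin{proof}
We may assume that $\delta<1/4$.
Write $R=AB$, where $A(p)=Q(p/2)/Q(1/2)$ is nondecreasing and $B(p)=Q(1/2)/Q((1+p)/2)$ is nonincreasing.
Both functions take values in $[0,1]$.
For $2\delta<p<1-2\delta$, the ratios computed from $Q$ and from $Q^*$ lie between $A(p-2\delta)B(p+2\delta)$ and $A(p+2\delta)B(p-2\delta)$.
Hence they differ by at most
\begin{equation*}
[A(p+2\delta)-A(p-2\delta)]+[B(p-2\delta)-B(p+2\delta)].
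\end{equation*}
Each bracket has integral at most $4\delta$, and the remaining values of $p$ contribute at most $4\delta$.
\end{proof}

Condition (\ref{e:sandwich}) holds for $\widehat Q_n^E$ with $\delta=\Delta_n$, and for $\widetilde Q_n$ with $\delta=\Delta_n+1/n$.

\begin{theorem}\label{th:plugZ}
Every plug-in estimator satisfies $\MISE(\widetilde{qZ}_n)\leq Cn^{-1/2}$ for all $F$.
There is a continuous distribution with a constant $qZ$ curve for which every plug-in estimator satisfies $\MISE(\widetilde{qZ}_n)\geq cn^{-1/2}$ for large $n$.
\end{theorem}
\begin{proof}
The error is at most $1$, so the upper bound follows from Lemma~\ref{l:L1} and (\ref{e:DKW}).

For the lower bound take $H(x)=x/4+\mathbf 1\{x>1/2\}+\mathbf 1\{x>3/2\}$.
Then $F$ is continuous and $R\equiv e^{-5/4}$.
Let $N$ be the number of the $U_i$ in $(1/4,3/4]$.
The corresponding observations are consecutive order statistics, and the ratio of any two of them is at least $e^{-1/4}$.
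By (\ref{e:plug}), both $\widetilde Q_n(p/2)$ and $\widetilde Q_n((1+p)/2)$ lie within their range for all $p$ in an interval of length $(2N/n-1-4/n)_+$.
The error on this interval is at least $e^{-1/4}-e^{-5/4}$.
Since $N$ is binomial with parameters $n$ and $1/2$, the expected length is at least $cn^{-1/2}$ for large $n$.
\end{proof}

\begin{remark}
A gap in the support is known to slow down the empirical quantile function in the same way (see Bobkov and Ledoux \cite{Bobkov2019}).
In that case the estimated function has a jump.
In Theorem~\ref{th:plugZ} it is constant, so the distribution belongs to every class $\cZ$.
\end{remark}

Our minimax lower bounds are all obtained by moving the quantile function horizontally.

\begin{lemma}\label{l:perturb}
Fix $g\in C^\infty[0,2]$ with $g(0)=g(2)=0$.
For any $H$ and small $|t|$, let $F_t$ be the distribution corresponding to $H(x+tg(x))$.
Then $F_t$ is the image under $e^H$ of a density $\pi_t=\frac12(1-tg'+O(t^2))$ on $(0,2)$ which does not depend on $H$.
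In particular, the total variation distance between $F_t$ and $F_0$ is at most $C|t|$, and
\begin{equation}\label{e:chi}
\int\Big(\frac{dF_t^{\otimes n}}{dF_0^{\otimes n}}\Big)^2dF_0^{\otimes n}\leq e^{Cnt^2},
\end{equation}
where $C$ depends only on $g$.
\end{lemma}
\begin{proof}
For small $|t|$ the map $x\mapsto x+tg(x)$ is an increasing diffeomorphism of $[0,2]$.
Let $\pi_t$ be the density of the image of the uniform distribution under this map.
The change of variables formula gives the expansion, and hence both bounds with $\pi_t$ in place of $F_t$.
Neither quantity increases when the same map $e^H$ is applied to both distributions.
\end{proof}

We recall the two-point bound \cite[Theorem 2.2]{Tsybakov2009}.
If the left-hand side of (\ref{e:chi}) is bounded, then for any estimator and any norm the mean square error at $F_0$ or at $F_t$ is at least a constant multiple of the squared distance between the two curves.

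\begin{theorem}\label{th:plugD}
For all $\beta,L>0$ and every plug-in estimator, as $n\to\infty$,
\begin{equation*}
\sup_{F\in\cD}\MISE(\widetilde{qD}_n)\asymp\inf_{\widehat{qD}}\sup_{F\in\cD}\MISE(\widehat{qD})\asymp n^{-(1+\beta')/2}.
\end{equation*}
\end{theorem}
\begin{proof}
The function $R^D$ is nondecreasing and $R^D(1)=1$.
Extend it by $R^D(0+)$ to the left of $0$ and by $1$ to the right of $1$.
With $\delta=\Delta_n+1/n$, condition (\ref{e:sandwich}) gives
\begin{equation*}
R^D(p-2\delta)\leq1-\widetilde{qD}_n(p)\leq R^D(p+2\delta).
\end{equation*}
For $p\leq2\delta$ the first inequality holds because $X_{1:n}/X_{n:n}\geq R^D(0+)$.
So the error has $L_1$ norm at most $4\delta$ and, by Lemma~\ref{l:interp}, supremum norm at most $C\delta^{\beta'}$.
This proves the upper bound.

For the lower bound let $t=n^{-1/2}$.
Let $R^D$ be positive, continuous, nondecreasing, constant on $(0,1/4]$ and equal to $1$ from $3/4$ onwards.
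It is realised by $H=\log R^D$ on $(0,2)$.
In Lemma~\ref{l:perturb} take $g=1$ on a neighbourhood of $[1/4,3/4]$.
Then the ratio corresponding to $F_t$ is $R^D(\cdot+t)$.

For $\beta\geq1$, take a fixed smooth nonconstant $R^D$ with $[R^D]_\beta\leq L$.
For $\beta<1$, let $R^D$ grow only on $\lfloor t^{-\beta}/4\rfloor$ equally spaced linear ramps in $[1/4,3/4]$, of width $t$ and height $\lambda t^\beta$, where $\lambda=\min(1,L/3)$.
The ramps start at least $2t^\beta$ apart.
Over a distance $d\leq t$ the increment of $R^D$ is at most $\lambda t^{\beta-1}d\leq\lambda d^\beta$.
Over a distance $d\in(t,1]$ it is at most $\lambda(d/2+2t^\beta)\leq Ld^\beta$.

In both cases $F_0,F_t\in\cD$ and $\|R^D(\cdot+t)-R^D\|_2^2\geq ct^{1+\beta'}$.
The two-point bound completes the proof.
\end{proof}

\section{Minimax rates of estimation of the quantile Zenga curve}\label{sec:rates}

We first describe the least favourable distributions.
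Fix $p_0\in(0,1)$ and a probability density $w\in C_c^\infty(\R)$ with distribution function $W$.
For small $h>0$ let
\begin{equation}\label{e:LF}
H(x)=hx+W\Big(\frac{x-p_0}{h}\Big)+W\Big(\frac{x-1-p_0}{h}\Big).
\end{equation}
This is a society of three classes with incomes near $1$, $e$ and $e^2$, joined by thinly populated ranges, in which the middle class forms about one half of the population.
In Lemma~\ref{l:perturb} take a function $g$ equal to $p_0$ near $p_0$, and to $p_0-1$ near $p_0+1$.
Denote by $R^{(t)}$ the ratio (\ref{e:RH}) of $F_t$.
Each $F_t$ has a smooth positive density on an interval.

\begin{lemma}\label{l:bump}
We have $R^{(0)}\equiv e^{-1-h}$.
If $t=zh^{\beta+1}$ with $z$ bounded, and $h\to0$, then
\begin{equation*}
R^{(t)}(p)=R^{(0)}+e^{-1}zh^\beta w\Big(\frac{p-p_0}{h}\Big)+\varrho(p),
\end{equation*}
where $[\varrho]_\beta\to0$ and $\|\varrho\|_r=o(h^{\beta+1/r})$ for $1\leq r\leq\infty$, uniformly in $z$.
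In particular, $[R^{(t)}]_\beta=e^{-1}|z|[w]_\beta+o(1)$.
\end{lemma}
\begin{proof}
Put $x=(p-p_0)/h$.
For small $h$, the ratio $R^{(t)}(p)$ equals
\begin{equation*}
e^{-1-h}\cdot e^{ht[g(p)-g(p+1)]}\cdot\exp\big\{W(x+p_0zh^\beta)-W(x+(p_0-1)zh^\beta)\big\}.
\end{equation*}
The second factor differs from $1$ by $O(h^{\beta+2})$ in $C^{\ell+1}[0,1]$.
The third is $1+zh^\beta w(x)+v(x)$, where $v$ is supported in a fixed compact set and is $O(h^{2\beta})$ in $C^{\ell+1}(\R)$.
Passing from the variable $x$ to $p$ multiplies the seminorm by $h^{-\beta}$ and the $L_r$ norm by $h^{1/r}$.
\end{proof}

Resistance to outliers is one of the reasons for using quantile curves, so we allow for outliers in the next theorem.
A sample is \emph{$\zeta$-contaminated} if at most $\zeta n$ observations have been replaced by arbitrary positive numbers.
The replacement may be randomised and may depend on $F$ and on the whole sample.

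\begin{theorem}\label{th:rate}
Let $\beta,L>0$ and $1\leq r\leq\infty$.
For all $n\geq1$ and $\zeta\in[0,1]$,
\begin{equation*}
\inf_{\widehat{qZ}}\sup\Big(\E\|\widehat{qZ}-qZ\|_r^2\Big)^{1/2}\asymp\big(n^{-1/2}+\zeta\big)^{(\beta+1/r)/(\beta+1)},
\end{equation*}
where the supremum is taken over $F\in\cZ$ and all $\zeta$-contaminations.
The projection estimator attains this rate simultaneously for all $r$ and $\zeta$.
\end{theorem}
\begin{proof}
Replacing $j$ observations leaves the $k$-th order statistic between the original $X_{k-j:n}$ and $X_{k+j:n}$.
Hence the contaminated empirical quantile function satisfies (\ref{e:sandwich}) with $\delta=\Delta_n+\zeta$.
The true ratio $R$ is among the functions over which $R_n^P$ minimises, so $\|R_n^P-R\|_1\leq2\|R_n-R\|_1\leq24\delta$.
By (\ref{e:GN}),
\begin{equation}\label{e:proj}
\|R_n^P-R\|_r\leq C(\Delta_n+\zeta)^{(\beta+1/r)/(\beta+1)},
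\end{equation}
and (\ref{e:DKW}) gives the upper bound.

For the lower bound fix $z>0$ with $z[w]_\beta<eL$.
Let $t=c_0(n^{-1/2}+\zeta)$, and define $h$ by $t=zh^{\beta+1}$.
If $c_0$ is small, Lemma~\ref{l:bump} shows that $F_0,F_t\in\cZ$ and
\begin{equation}\label{e:sep}
\|R^{(t)}-R^{(0)}\|_r\geq c\,t^{(\beta+1/r)/(\beta+1)}.
\end{equation}
If $\zeta\leq n^{-1/2}$, the two-point bound applies.
Otherwise, for small $c_0$, the total variation distance between $F_t$ and $F_0$ is at most $\zeta/2$.
Samples from these distributions can then be coupled so that, with probability at least $1/2$, they differ in at most $\zeta n$ places.
On this event the contamination can turn the first sample into the second (compare \cite{Chen2018}).
The two errors of any estimator then add up to at least the left-hand side of (\ref{e:sep}).
\end{proof}

\begin{corollary}\label{c:rate}
Let $\beta,L>0$.
\begin{enumerate}
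\item[(i)] Without contamination, the minimax MISE over $\cZ$ is of order $n^{-(2\beta+1)/(2\beta+2)}$.
The maximal MISE of every plug-in estimator is larger by a factor of order $n^{\beta/(2\beta+2)}$.
\item[(ii)] For every $n$, $\alpha\in(0,1)$, $F\in\cZ$ and every $\zeta$-contamination, the band
\begin{equation*}
\widehat{qZ}_n^P\pm C\Big(\zeta+\sqrt{\log(2/\alpha)/(2n)}\Big)^\theta,
\end{equation*}
with $C$ from (\ref{e:proj}), contains the whole curve $qZ$ with probability at least $1-\alpha$.
\end{enumerate}
\end{corollary}

We now turn to unknown smoothness.
From here on the sample is not contaminated.

\begin{theorem}\label{th:adapt}
Let $\beta,L>0$.
\begin{enumerate}
\item[(i)] If $\beta\leq\bar\beta$, then $\sup_{F\in\cZ}\MISE(\widehat{qZ}_n^A)\leq C(\log n/n)^{(1+\theta)/2}$.
\item[(ii)] Suppose that, for some $\gamma>0$, estimators $\widehat{qZ}_n$ have MISE $O(n^{-(1+\theta)/2-\gamma})$ uniformly over the distributions with a constant $qZ$ curve.
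Then for large $n$
\begin{equation*}
\sup_{F\in\cZ}\MISE(\widehat{qZ}_n)\geq c(\log n/n)^{(1+\theta)/2}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{l:L1} and (\ref{e:DKW}), we have $\|R_n-R\|_1\leq\lambda_n$ with probability at least $1-2n^{-2}$.
It is enough to work on this event.
Let $N$ be the smallest power of $2$ with $LN^{-\beta}\leq N\lambda_n$.
Then $N\lambda_n\leq C\lambda_n^\theta$.
Taylor's formula gives $P^*\in\mathcal P_N$ with $\|R-P^*\|_\infty\leq N\lambda_n$.
This $P^*$ satisfies (\ref{e:adapt}), so $\widehat N\leq N$, and the selected $P$ also belongs to $\mathcal P_N$.

By (\ref{e:adapt}), $\|R_n^A-R\|_1\leq2\lambda_n$.
Moreover, $R_n^A-R$ differs from $P-P^*$ by at most $2N\lambda_n$.
Therefore the integral of $|P-P^*|$ over each of the $N$ subintervals is at most $4\lambda_n$.
Equivalence of norms on polynomials gives $\|P-P^*\|_\infty\leq CN\lambda_n$.
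Hence $\|R_n^A-R\|_\infty\leq C\lambda_n^\theta$ and $\|R_n^A-R\|_2^2\leq C\lambda_n^{1+\theta}$.

(ii) Use the pair $F_0,F_t$ from (\ref{e:sep}) with $t=c_0\sqrt{\log n/n}$.
Choose $c_0$ so that the right-hand side of (\ref{e:chi}) is at most $n^\gamma$.
The curve of $F_0$ is constant.
By the Cauchy--Schwarz inequality, $\widehat R=1-\widehat{qZ}_n$ satisfies
\begin{equation*}
\E_{F_t}\|\widehat R-R^{(0)}\|_2\leq\big(n^\gamma\,\E_{F_0}\|\widehat R-R^{(0)}\|_2^2\big)^{1/2}=O(n^{-(1+\theta)/4})=o(t^{(1+\theta)/2}).
\end{equation*}
Together with (\ref{e:sep}), this gives $\E_{F_t}\|\widehat R-R^{(t)}\|_2\geq ct^{(1+\theta)/2}$.
\end{proof}

\begin{remark}
The assumption of (ii) holds for any estimator that is minimax, even up to logarithmic factors, for some smoothness larger than $\beta$.
So the logarithm in (i) cannot be avoided for $\beta<\bar\beta$.
Such a penalty is known for estimation at a point, and the proof of (ii) follows the argument of Lepski \cite{Lepski1990} and of Brown and Low \cite{Brown1996}.
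Here it appears for the MISE, for which adaptation in the classical models costs nothing \cite{Efromovich1984}.
\end{remark}

\section{Exact asymptotics of the minimax risk for the quantile Zenga curve}\label{sec:exact}

Let $G_\beta$ be the smallest constant such that
\begin{equation}\label{e:G}
\int_\R w^2\leq G_\beta\Big(\int_\R w\Big)^{1+\theta}[w]_\beta^{1-\theta}\qquad\text{for all nonnegative }w\in C_c^\infty(\R).
\end{equation}
It is finite by (\ref{e:interp}).
For a standard normal variable $\mathcal N$, let
\begin{equation*}
\rho(\tau)=\inf_d\sup_{|z|\leq\tau}\E\big[d(z+\mathcal N)-z\big]^2,\qquad S_\beta=\sup_{\tau>0}\tau^{\theta-1}\rho(\tau).
\end{equation*}
Since $0<\rho(\tau)\leq\min(\tau^2,1)$, we have $0<S_\beta\leq1$.
The infimum defining $\rho(\tau)$ is attained by the posterior mean for a least favourable prior on $[-\tau,\tau]$ (see e.g.\ \cite{Casella1981}).
This rule takes values in $[-\tau,\tau]$.
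It is Lipschitz, because its derivative is the posterior variance.

Throughout this section $0<a<b<1$ are fixed, $n$ is large, and
\begin{equation*}
\eps=n^{-1/2},\qquad h=\eps^{1/(\beta+1)},\qquad\text{so that}\qquad h^{2\beta+1}=h^\beta\eps=\eps^{1+\theta}.
\end{equation*}
Let $\Omega_n$ be the event that $\Delta_n\leq\eps\log n$ and
\begin{equation*}
|V_n(u)-V_n(v)-(u-v)|\leq\eps h^{1/3}\qquad\text{whenever }|u-v|\leq h\log n.
\end{equation*}
The difference $U_{j:n}-U_{i:n}$ is distributed as $U_{j-i:n}$.
By Bernstein's inequality for the binomial distribution, a given pair of order statistics violates the last condition with probability at most $2\exp(-ch^{-1/3}/\log n)$.
A union bound and (\ref{e:DKW}) give $\mathbb P(\Omega_n)\geq1-n^{-2}$.

We have $H_n(x)=H(x+s(x))$, where $s(x)=2V_n(x/2)-x$.
Put
\begin{equation*}
\xi(p)=[s(p)-s(p+1)]/\eps.
\end{equation*}
This variable is distributed as $\sqrt n(1-2U_{j:n})$ with $|j-n/2|\leq1$.
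Therefore, uniformly in $p\in[a,b]$,
\begin{equation}\label{e:xi}
\xi(p)\xrightarrow{d}\mathcal N,\qquad \E\xi(p)^2\leq C,\qquad |\xi(p)|\leq C\log n\ \text{ on }\Omega_n.
\end{equation}

Fix $M\geq1$.
A \emph{test function} is a $C^1$ function $\psi$ supported in $[-M,M]$ with $|\psi|,|\psi'|\leq M$.
For $p\in[a,b]$ put $\psi_p(q)=\psi((q-p)/h)$ and $I_p=[p-2Mh,p+2Mh]$.
We call a quantity \emph{negligible} if on $\Omega_n$ it is $O(n^{-\gamma})$ for some $\gamma>0$, uniformly in the sample, $p$, $\psi$ and $F\in\cZ$.
The implied constant may depend on $M$.
We write $\simeq$ for equality up to a negligible term.
Multiplication by a power of $\log n$ preserves negligibility.

\begin{lemma}\label{l:shift}
Let $\Gamma$ be nondecreasing on $I_p$, with total increase at most $\log n$.
Let $\Gamma_n(q)=\Gamma(q+\sigma(q))$ be nondecreasing, where $|\sigma(q)|\leq2\eps\log n$ and $|\sigma(q)-\sigma(p)|\leq2\eps h^{1/3}$ on $I_p$.
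Then $\int_{p-Mh}^{p+Mh}|\Gamma_n-\Gamma|\leq4\eps\log^2n$, and
\begin{equation*}
\int\psi_p\,d\Gamma_n\simeq\int\psi_p\,d\Gamma,\qquad
\frac1\eps\int\psi_p\,(\Gamma_n-\Gamma)\,dq\simeq\frac{\sigma(p)}{\eps}\int\psi_p\,d\Gamma.
\end{equation*}
\end{lemma}
\begin{proof}
For $-Mh\leq d_1\leq d_2\leq Mh$, Fubini's theorem gives
\begin{equation}\label{e:fubini}
\int_{p-Mh}^{p+Mh}[\Gamma(q+d_2)-\Gamma(q+d_1)]\,dq\leq(d_2-d_1)\log n.
\end{equation}
Since $\eps\log n=o(h)$, this and monotonicity prove the first claim.
The second follows by integration by parts, because $|\psi_p'|\leq M/h$ and $\eps/h=h^\beta$.
In the third claim, (\ref{e:fubini}) allows us to replace $\sigma(q)$ by $\sigma(p)$ at a cost $O(h^{1/3}\log n)$.
Finally,
\begin{equation*}
\int\psi_p(q)[\Gamma(q+\sigma(p))-\Gamma(q)]\,dq=\int\Big(\int_{v-\sigma(p)}^v\psi_p(q)\,dq\Big)d\Gamma(v),
\end{equation*}
and the inner integral equals $\sigma(p)\psi_p(v)+O(\sigma(p)^2/h)$.
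\end{proof}

The next lemma shows that, near any point $p$, the data determine the function $R+\eps\xi(p)\mu$ and the measure $\mu$ up to negligible errors.
The bound on the mass of $\mu$ is the source of the number $e$ in the minimax constant.

\begin{lemma}\label{l:linear}
There are functions $Y_p$ and measures $\widehat\mu_p$, $p\in[a,b]$, computed from the sample, with the following property.
For each $n$ and $F\in\cZ$ there is a nonrandom nonnegative measure $\mu$ on $(0,1)$, of mass at most $1/e$, such that for every fixed $M$
\begin{equation}\label{e:linear}
\int\psi_p\,d\widehat\mu_p\simeq\int\psi_p\,d\mu,\qquad
\frac1\eps\int\psi_p\,(Y_p-R)\,dq\simeq\xi(p)\int\psi_p\,d\mu.
\end{equation}
\end{lemma}
\begin{proof}
Put $\nu=h^{\beta'/2}$, and let $p_1<\cdots<p_J$ be the multiples of $h\nu$ in $(0,1)$.
For $j<J$ let
\begin{equation*}
\lambda_j=\min\{H(p_{j+1})-H(p_j),\ H(p_{j+1}+1)-H(p_j+1)\},\qquad \Lambda=\sum_{j<J}\lambda_j.
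\end{equation*}
Let $\mu$ put the mass $R(p_j)\lambda_j$ at $p_j$.
The interval $[p_j,p_j+1]$ contains the disjoint cells $[p_i,p_{i+1})$, $i\geq j$, and $[p_i+1,p_{i+1}+1)$, $i<j$.
By (\ref{e:RH}) it follows that $R(p_j)\leq e^{-\Lambda}$.
So the mass of $\mu$ is at most $\Lambda e^{-\Lambda}\leq1/e$.

We use $R_n^P$ as a pilot estimator.
On $\Omega_n$, inequality (\ref{e:proj}) gives $\|R_n^P-R\|_\infty\leq Ch^\beta\log n$.
Since $[R]_{\beta'}\leq C$, both $R$ and $R_n^P$ equal $R(p)+O(\nu^2\log n)$ on $I_p$.

\emph{Case 1: $R_n^P(p)\leq\nu$.}
Define $Y_p=\min(R_n,2\nu)$ and $\widehat\mu_p=0$.
On $\Omega_n$ we have $R\leq2\nu$ on $I_p$, and so
\begin{equation*}
\mu(I_p)\leq\Lambda\min(2\nu,e^{-\Lambda})\leq\sqrt{2\nu}\,\Lambda e^{-\Lambda/2}\leq\sqrt{2\nu}.
\end{equation*}
Also $|Y_p-R|\leq2\sqrt{2\nu}\,|\sqrt{R_n}-\sqrt R|$ on $I_p$.
Lemma~\ref{l:L1}, applied to the square roots of the incomes, gives $\|\sqrt{R_n}-\sqrt R\|_1\leq12\eps\log n$.
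Thus all the terms in (\ref{e:linear}) are negligible.

\emph{Case 2: $R_n^P(p)>\nu$.}
Define
\begin{equation*}
Y_p=R_n^P\Big(1+\log\frac{R_n}{R_n^P}\Big),\qquad d\widehat\mu_p=R_n^P(p)\,dH_n,
\end{equation*}
with $Y_p=0$ where $R_n^P=0$.
On $\Omega_n$ both $R$ and $R_n^P$ are at least $\max(\nu,R(p))/2$ on $I_p$.
The increase of $H$ on $I_p$ is at most the value of $-\log R$ at the left end of $I_p$.
Its increase on $I_p+1$ is at most the value of $-\log R$ at the right end.
Both are at most $\log(2/\nu)\leq\log n$, so Lemma~\ref{l:shift} applies to $\Gamma=H$ and to $\Gamma=H(\cdot+1)$.

For both choices of $\Gamma$ we claim that
\begin{equation}\label{e:mu}
R(p)\int\psi_p\,d\Gamma\simeq\int\psi_p\,d\mu.
\end{equation}
Moving the $d\Gamma$-mass of each cell $[p_j,p_{j+1})$ to $p_j$ costs $O(\nu\log n)$.
The two increments in the definition of $\lambda_j$ differ by $|\log R(p_{j+1})-\log R(p_j)|=O(\nu^2/R(p))$.
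Only $O(1/\nu)$ cells are involved, so replacing the increments by $\lambda_j$ changes the left-hand side of (\ref{e:mu}) by $O(\nu)$.
Replacing $R(p)$ by $R(p_j)$ then costs $O(\nu^2\log n)$.
This proves (\ref{e:mu}).
The first relation in (\ref{e:linear}) follows from it and Lemma~\ref{l:shift}.

For the second relation, Taylor's formula gives on $I_p$
\begin{equation*}
Y_p-R=R_n^P\log\frac{R_n}{R}+O\Big(\frac{(R_n^P-R)^2}{\nu}\Big).
\end{equation*}
The remainder contributes $O(h^\beta\nu^{-1}\log^2n)$, which is negligible.
By the first claim of Lemma~\ref{l:shift}, the factor $R_n^P$ may be replaced by the constant $R(p)$.
By its last claim,
\begin{equation*}
\frac1\eps\int\psi_p\,(Y_p-R)\,dq\simeq\frac{R(p)}{\eps}\Big[s(p)\int\psi_p\,dH-s(p+1)\int\psi_p\,dH(\cdot+1)\Big].
\end{equation*}
It remains to use (\ref{e:mu}).
\end{proof}

We also need a local form of inequality (\ref{e:G}).
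Fix a probability density $k\in C_c^\infty(-1,1)$, and put $k_\eta(x)=k(x/\eta)/\eta$.

\begin{lemma}\label{l:local}
Let $\kappa,\omega,\eta\in(0,1)$.
The following holds for all sufficiently large $K$.
If $u$ is the convolution of $k_\eta$ with a nonnegative measure on $\R$ of mass at most $m\leq1$, then
\begin{equation*}
\int_\R u(x)^2\max\big([u]_{\beta,[x-K,x+K]},\omega\big)^{\theta-1}dx\leq(1+\kappa)^2G_\beta\,m^{1+\theta}.
\end{equation*}
\end{lemma}
\begin{proof}
Denote the integrand by $\Phi(x)$.
Choose a nonzero $\chi\in C_c^\infty(-1/2,1/2)$ with $0\leq\chi\leq1$ and $\int\chi\leq(1+\kappa)\int\chi^2$.
For $v\in\R$ put
\begin{equation*}
\chi_v(x)=\chi((x-v)/K),\qquad J_v=[v-K/2,v+K/2],\qquad N_v=\max([u]_{\beta,J_v},\omega).
\end{equation*}
The derivatives of $u$ are bounded by constants depending only on $\eta$ and their order.
Leibniz's formula therefore gives
\begin{equation*}
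[\chi_vu]_\beta=[\chi_vu]_{\beta,J_v}\leq[u]_{\beta,J_v}+O(K^{\ell-\beta})\leq(1+\kappa)N_v
\end{equation*}
for large $K$, uniformly in $v$ and $u$.
If $x\in J_v$, then $J_v\subset[x-K,x+K]$.
Hence, by (\ref{e:G}),
\begin{equation*}
\int\chi_v^2\Phi\leq N_v^{\theta-1}\int(\chi_vu)^2\leq(1+\kappa)G_\beta\,m^\theta\int\chi_vu.
\end{equation*}
Integrating over $v$ we obtain $\int\chi^2\cdot\int\Phi\leq(1+\kappa)G_\beta\,m^{1+\theta}\int\chi$.
\end{proof}

\begin{theorem}\label{th:exact}
Let $\beta,L>0$ and $0<a<b<1$.
Then, as $n\to\infty$,
\begin{equation}\label{e:exact}
\inf_{\widehat{qZ}}\sup_{F\in\cZ}\MISE_{a,b}(\widehat{qZ})=(1+o(1))\,G_\beta\,S_\beta\,L^{\frac1{\beta+1}}\,(e^2n)^{-\frac{2\beta+1}{2\beta+2}}.
\end{equation}
Moreover, for each $\gamma>0$ there are estimators, depending on $\beta$ and $L$, with the following two properties:
\begin{enumerate}
\item[(i)] for large $n$ their maximal risk over $\cZ$ is at most $1+\gamma$ times (\ref{e:exact});
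\item[(ii)] for each $F\in\cZ$ with a locally Lipschitz quantile function, they coincide on $[a,b]$ with the empirical curve $qZ(\cdot;\widehat Q_n^E)$ with probability tending to $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $m=1/e$ and $\mathcal C=G_\beta S_\beta L^{1-\theta}m^{1+\theta}$.
The right-hand side of (\ref{e:exact}) is $(1+o(1))\,\mathcal C\,h^{2\beta+1}$.
Fix $\kappa\in(0,1)$.

\emph{Step 1: the lower bound.}
Let $\tau>0$.
Choose a probability density $w\in C_c^\infty(\R)$ with $\int w^2\geq(1-\kappa)G_\beta[w]_\beta^{1-\theta}$.
This inequality is invariant under $w\mapsto\lambda w(\lambda\,\cdot)$, so we may also assume that $[w]_\beta=(1-\kappa)L/(m\tau)$.
Consider the family $F_t$ built from (\ref{e:LF}), with $p_0\in(a,b)$, $t=z\eps$ and $|z|\leq\tau$.
By Lemma~\ref{l:bump} it is contained in $\cZ$ for large $n$.

Given an estimator $\widehat R$ of $R$, let $\widehat z$ be the coefficient of the orthogonal projection in $L_2[a,b]$ of $\widehat R-R^{(0)}$ on the function $mh^\beta w((\cdot-p_0)/h)$.
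By the same lemma,
\begin{equation*}
\|\widehat R-R^{(t)}\|_{L_2[a,b]}\geq h^{\beta+1/2}\big(m\|w\|_2\,|\widehat z-z|-o(1)\big).
\end{equation*}
By Lemma~\ref{l:perturb}, $\widehat z$ is a function of a sample from $\pi_{z\eps}$.
The family $\pi_t$ does not depend on $n$.
It is locally asymptotically normal at $0$, with Fisher information $\mathcal I=\frac12\int_0^2(g')^2$.
The piecewise linear function with the values $0$, $p_0$, $p_0-1$, $0$ at the points $0$, $p_0$, $p_0+1$, $2$ has slopes $\pm1$.
So $g$ can be chosen with $1\leq\mathcal I\leq1/(1-\kappa)$.

The H\'ajek--Le Cam asymptotic minimax theorem \cite{LeCam2000} states that the lower limit of $\sup_{|z|\leq\tau}\E(\widehat z-z)^2$ is at least the minimax risk in the limit experiment $N(z,1/\mathcal I)$, $|z|\leq\tau$.
This risk equals $\rho(\tau\sqrt{\mathcal I})/\mathcal I\geq(1-\kappa)\rho(\tau)$.
Hence the lower limit of the minimax MISE divided by $h^{2\beta+1}$ is at least
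\begin{equation*}
(1-\kappa)m^2\|w\|_2^2\,\rho(\tau)\geq(1-\kappa)^3G_\beta L^{1-\theta}m^{1+\theta}\tau^{\theta-1}\rho(\tau).
\end{equation*}
Letting $\kappa\to0$ and taking the supremum over $\tau$ gives $\mathcal C$.

\emph{Step 2: construction of the estimator.}
In the rest of the proof $C$ does not depend on $\kappa$, whereas negligible terms may.
Put $\omega=\kappa^{\beta+1}$ and $L'=(1+\kappa)L$.
The number $\eta\in(0,1)$ will be chosen in Step 3, depending only on $\kappa$, $\beta$ and $L$.
We then take $K\geq1/\kappa$ as in Lemma~\ref{l:local}, and write $\|\cdot\|$ for the seminorm $[\cdot]_{\beta,[-K,K]}$.

We need nearly minimax rules for the normal mean which depend continuously on the bound $\tau$.
For $\tau=(1+\kappa)^j$, $j\in\mathbb Z$, let $d_\tau$ be the minimax rule for the bound $(1+\kappa)\tau$.
For other $\tau>0$ define $d_\tau$ by linear interpolation.
Then $|d_\tau|\leq4\tau$, and $(\tau,x)\mapsto d_\tau(x)$ is Lipschitz when $\tau$ stays in a compact subset of $(0,\infty)$.
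By convexity of the loss,
\begin{equation}\label{e:rule}
\sup_{|z|\leq\tau}\E[d_\tau(z+\mathcal N)-z]^2\leq\rho\big((1+\kappa)^2\tau\big)\leq(1+\kappa)^2S_\beta\,\tau^{1-\theta}.
\end{equation}

On polynomials, convolution with $k$ acts as a power series in $d/dx$ with constant term $1$.
So there are numbers $c_j$, depending only on $k$, such that the operator
\begin{equation*}
D=1+\sum_{j=1}^\ell c_j\eta^j\frac{d^j}{dx^j}
\end{equation*}
satisfies $D(k_\eta*P)=P$ for all polynomials $P$ of degree at most $\ell$.
The kernel $Dk_\eta$ is supported in $[-\eta,\eta]$, and $\|Dk_\eta\|_1\leq C$.

For $p\in[a,b]$ and $|x|\leq K$ define
\begin{equation*}
y(x)=\frac1\eps\int k_\eta\Big(x-\frac{q-p}{h}\Big)Y_p(q)\,dq,\qquad
\widehat w(x)=\int k_\eta\Big(x-\frac{q-p}{h}\Big)d\widehat\mu_p(q),
\end{equation*}
and consider the interval
\begin{equation*}
\widehat T=\{z\in\R:\|y-z\widehat w\|\leq L'\}.
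\end{equation*}
It consists of those values of $\xi(p)$ which are compatible with the smoothness of the curve.
If $\|\widehat w\|\geq2\omega$ and $\widehat T\neq\emptyset$, let $\widehat z_0$ be the midpoint of $\widehat T$, and put
\begin{equation*}
\widehat\tau=L'/\|\widehat w\|,\qquad \widehat\xi=\widehat z_0-d_{\widehat\tau}(\widehat z_0).
\end{equation*}
Otherwise put $\widehat\xi=0$.
Define
\begin{equation*}
\overline R(p)=h^\beta\,D(y-\widehat\xi\,\widehat w)(0).
\end{equation*}
Let $\widehat R(p)$ be the point of $[\overline R(p)-\kappa h^\beta,\overline R(p)+\kappa h^\beta]$ nearest to $R_n(p)$.
This last step resembles the limited translation rules of Efron and Morris \cite{Efron1971}.
Our estimator of $qZ$ is $1-\widehat R$, truncated to $[0,1]$.

\emph{Step 3: the error at a point.}
We work on $\Omega_n$ and write $\xi=\xi(p)$.
Let $f$ and $w$ now denote the nonrandom functions defined as $y$ and $\widehat w$, with $R$ and $\mu$ in place of $Y_p$ and $\widehat\mu_p$.
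The function $f$ is the convolution of $k_\eta$ with $x\mapsto h^{-\beta}R(p+hx)$.
Therefore
\begin{equation}\label{e:bias}
\|f\|\leq L,\qquad |Df(0)-h^{-\beta}R(p)|\leq C\eta^\beta.
\end{equation}
For a suitable $M$, the functions $k_\eta^{(j)}(x-\cdot)$ with $|x|\leq K$ and $j\leq\ell+1$ are test functions.
By Lemma~\ref{l:linear} and (\ref{e:xi}),
\begin{equation}\label{e:approx}
\widehat w\simeq w\quad\text{and}\quad y-\xi\widehat w\simeq f\qquad\text{in }C^{\ell+1}[-K,K].
\end{equation}
In particular $\xi\in\widehat T$, so $\widehat T$ is not empty.

Whenever $\|w\|\geq\omega$, put $\tau=L'/\|w\|$ and $T=\{z:\|f-zw\|\leq L'\}$.
The interval $T$ contains $0$, and by the triangle inequality its length is at most $2\tau$.
Its midpoint $z_0$ is thus nonrandom and satisfies $|z_0|\leq\tau$.
Since $\|w\|$ is bounded by a constant depending on $\eta$, the number $\tau$ stays in a fixed compact subset of $(0,\infty)$.
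Put
\begin{equation*}
\mathcal E=d_\tau(z_0+\xi)-z_0,\qquad\text{so that}\quad|\mathcal E|\leq5\tau.
\end{equation*}

Suppose first that $\|\widehat w\|\geq2\omega$.
Then $\|w\|\geq\omega$ and $\widehat\tau\simeq\tau$.
The intervals $T$ and $\widehat T-\xi$ lie in $[-2L'/\omega,2L'/\omega]$.
They are the sets on which two convex functions of $z$ do not exceed $L'$.
By (\ref{e:approx}) these functions differ on that range by at most a negligible $\delta_n$, and at $0$ they are at most $L+\delta_n$.
By convexity, if $z$ belongs to one of the two intervals, then $(1-2\delta_n/(\kappa L))z$ belongs to the other.
Hence $\widehat z_0\simeq z_0+\xi$, and consequently $\xi-\widehat\xi\simeq\mathcal E$.
It follows that
\begin{equation*}
h^{-\beta}\overline R(p)\simeq Df(0)+\mathcal E\,Dw(0).
\end{equation*}
Since $\int w\leq1$, inequality (\ref{e:interp}) on $[0,1]$ gives $|Dw(0)-w(0)|\leq C\eta(1+\|w\|)$.
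So $\mathcal E\,Dw(0)$ differs from $\mathcal E\,w(0)$ by at most $C\eta/\omega$.

Suppose next that $\|\widehat w\|<2\omega$.
Then $\|w\|\leq3\omega$ and $h^{-\beta}\overline R(p)\simeq Df(0)+\xi\,Dw(0)$.

Now choose $\eta$ so that $C\eta^\beta+C\eta/\omega\leq\kappa/3$.
In view of (\ref{e:bias}), in both cases and for large $n$,
\begin{equation}\label{e:point}
|\overline R(p)-R(p)|\leq h^\beta\big(\kappa/2+\mathcal W(p)\big)\qquad\text{on }\Omega_n,
\end{equation}
where $\mathcal W(p)\geq0$ is defined by
\begin{equation*}
\mathcal W(p)^2=\mathcal E^2\,w(0)^2\,\mathbf 1\{\|w\|\geq\omega\}+\xi^2\,(Dw(0))^2\,\mathbf 1\{\|w\|\leq3\omega\}.
\end{equation*}

\emph{Step 4: the integrated error.}
The variable $\mathcal E^2$ is a bounded Lipschitz function of $\xi$, with bounds that do not depend on $n$, $p$ or $F$.
By (\ref{e:xi}) and (\ref{e:rule}),
\begin{equation*}
\E\mathcal E^2\leq(1+\kappa)^3S_\beta\,(L/\|w\|)^{1-\theta}+o(1)
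\end{equation*}
uniformly.
If $\|w\|\leq3\omega$, then (\ref{e:interp}) on $[0,1/\kappa]$ gives $|Dw(0)|\leq C\kappa$.

The function $w$ depends on $p$ only through a translation.
Namely, $w(x)=u(x+p/h)$, where $u(x)=\int k_\eta(x-q/h)\,d\mu(q)$.
We have $\int|Du|\leq C$, and $\int u^2$ is bounded by a constant depending on $\eta$.
By Lemma~\ref{l:local},
\begin{equation}\label{e:int}
\frac1h\int_a^b\E\mathcal W(p)^2\,dp\leq(1+\kappa)^5\,\mathcal C+C\kappa+o(1).
\end{equation}

The nearest-point map onto an interval of length $2\kappa h^\beta$ is a contraction, and its values differ by at most $2\kappa h^\beta$.
Comparing its values at $R_n(p)$ and $R(p)$, we get
\begin{equation*}
|\widehat R-R|\leq\big(|\overline R-R|-\kappa h^\beta\big)_++\min\big(|R_n-R|,\,2\kappa h^\beta\big).
\end{equation*}
On $\Omega_n$ the first term is at most $h^\beta\mathcal W$, by (\ref{e:point}).
By Lemma~\ref{l:L1}, the expected integrated square of the second term is at most $2\kappa h^\beta\,\E\|R_n-R\|_1\leq C\kappa h^{2\beta+1}$.
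Truncation to $[0,1]$ does not increase the error, and it makes the contribution of the complement of $\Omega_n$ at most $n^{-2}$.
By (\ref{e:int}) and Minkowski's inequality,
\begin{equation*}
\limsup_{n\to\infty}\ h^{-2\beta-1}\sup_{F\in\cZ}\MISE_{a,b}\leq\Big(\sqrt{(1+\kappa)^5\,\mathcal C+C\kappa}+\sqrt{C\kappa}\Big)^2.
\end{equation*}
The right-hand side tends to $\mathcal C$ as $\kappa\to0$.
This proves (\ref{e:exact}) and (i).

Finally, let $Q$ be locally Lipschitz.
Then $\mu(I_p)=O(h)$, so on $\Omega_n$ we have $\mathcal W=O(h\log n)$ on $[a,b]$.
Also $|R_n-R|=O(\eps\log n)=o(h^\beta)$ there.
By (\ref{e:point}), $|R_n-\overline R|\leq\kappa h^\beta$ for large $n$, and hence $\widehat R=R_n$.
This proves (ii).
\end{proof}

\begin{remark}
By (ii), the gain in the worst case does not affect the limit law at regular distributions.
Whenever $F\in\cZ$ has a continuous positive density on $(0,\infty)$, the new estimators have on $[a,b]$ the Gaussian limit found in \cite{JRP2023} for the empirical curve.
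\end{remark}

\begin{remark}
For Lipschitz curves, (\ref{e:G}) is an inequality of the type studied by Sz.-Nagy \cite{Nagy1941}, and $G_1=2/3$.
Indeed, let $\int w=1$ and $[w]_1=1$.
The length of $\{w>t\}$ decreases at rate at least $2$ while it is positive.
It therefore crosses the corresponding function $2(1-t)_+$ of the triangle $(1-|x|)_+$ at most once, from above.
Both functions have integral $1$, so $\int w^2\leq\int_0^14t(1-t)\,dt=2/3$.
Smoothed triangles approach this bound.
\end{remark}

Exact minimax constants are known for a few nonparametric problems, among them those of Pinsker \cite{Pinsker1980} and Korostelev \cite{Korostelev1993}.
Step 1 uses the method of the hardest one-dimensional subproblem, developed by Donoho and Liu \cite{Donoho1991}.
For linear functionals in white noise, that method gives the minimax risk among affine estimators exactly, and among all estimators up to a factor $5/4$.
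Theorem~\ref{th:exact} shows that for the $qZ$ curve it is asymptotically exact among all estimators, although the loss is global.

\section{Estimation of the quantile treatment effect curve}\label{sec:qte}

By (\ref{e:RH}), $-\log R$ is the difference between the quantile functions of log-income in the upper and the lower half of the population.
The corresponding object for two populations, with quantile functions $Q_0$ and $Q_1$, is the quantile treatment effect curve $qT=Q_1-Q_0$ (see Doksum \cite{Doksum1974}).
Here it is particularly natural to assume smoothness of the curve alone.
A treatment which shifts all outcomes by the same amount has a constant curve, whatever the distribution of the outcomes.

\begin{theorem}\label{th:qte}
Let $\beta,L>0$.
Suppose that two independent samples of size $n$ are drawn from distributions on $[0,1]$, about which it is known only that $[qT]_\beta\leq L$.
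\begin{enumerate}
\item[(i)] The minimax MISE for $qT$ on $(0,1)$ is of order $n^{-(2\beta+1)/(2\beta+2)}$.
\item[(ii)] If $0<a<1/2<b<1$, then the minimax MISE on $[a,b]$ equals
\begin{equation*}
(1+o(1))\,G_\beta\,S_\beta\,L^{\frac1{\beta+1}}\,(2n)^{-\frac{2\beta+1}{2\beta+2}}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\widehat Q_j(q)=Q_j(q+s_j(q))$, $j=0,1$, be the empirical quantile functions, where $q+s_j(q)$ is the function $V_n$ of the $j$-th sample.
Put $Y=\widehat Q_1-\widehat Q_0$.
The $L_1$ distance between two quantile functions equals the $L_1$ distance between their distribution functions.
So $\|Y-qT\|_1$ is at most the sum of the two variables $\Delta_n$.
Projecting $Y$ in $L_1$ on the functions $g$ with $|g|\leq1$ and $[g]_\beta\leq L$, and using (\ref{e:GN}), we get the upper bound in (i).
The lower bound in (i) follows from (ii).

Steps 2--4 of the proof of Theorem~\ref{th:exact} give the upper bound with the constant $G_\beta S_\beta L^{1-\theta}m^{1+\theta}$ from the following facts only.
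The curve has a known bounded range and seminorm at most $L$.
The empirical curve has expected $L_1$ error $O(\eps)$.
Relations (\ref{e:xi}) and (\ref{e:linear}) hold with a measure $\mu$ of mass at most $m\leq1$.

It remains to check the last of these.
Let $\Omega_n$ be the intersection of the corresponding events for the two samples, and let $v(p)=\sqrt{2p(1-p)}$.
Put
\begin{equation*}
Y_p=Y,\qquad d\widehat\mu_p=v(p)\,d\widehat Q_0,\qquad d\mu=v\,dQ_0,\qquad \xi(p)=\frac{s_1(p)-s_0(p)}{\eps\,v(p)}.
\end{equation*}
Then (\ref{e:xi}) holds, and the mass of $\mu$ is at most $m=1/\sqrt2$.
Moreover,
\begin{equation*}
\int\psi_p\,d(Q_1-Q_0)=-\int\psi_p'(q)\,[qT(q)-qT(p)]\,dq=O(h^{\beta'}),
\end{equation*}
and $v=v(p)+O(h)$ on $I_p$.
Lemma~\ref{l:shift}, applied to $Q_0$ and $Q_1$, now gives (\ref{e:linear}) with $qT$ in place of $R$.

For the lower bound in (ii), take $w$ as in Step 1, with $m=1/\sqrt2$, and put
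\begin{equation*}
Q_0(p)=W\Big(\frac{p-t-1/2}{h}\Big),\qquad Q_1(p)=W\Big(\frac{p+t-1/2}{h}\Big),\qquad t=\frac{z\eps}{\sqrt8}.
\end{equation*}
Then $qT(p)=mzh^\beta w((p-1/2)/h)$, up to a remainder as in Lemma~\ref{l:bump}.
Let $g$ be smooth on $[0,1]$, equal to $0$ at the ends and to $1$ near $1/2$.
The two samples are images, under a map not depending on $z$, of samples of $U-tg(U)$ and $U+tg(U)$, with $U$ uniform.
The limiting Fisher information for $z$ is $\frac14\int_0^1(g')^2$, which can be made arbitrarily close to $1$.
The rest of Step 1 applies without change.
\end{proof}

\section{Concluding remarks and open problems}\label{sec:concluding}

The curves $qZ$ and $qD$ have similar definitions, but they pose different statistical problems.
Over the classes considered here, the choice of plotting positions does not affect the rate for either curve.
For $qD$ this rate is already optimal.
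For $qZ$ it can be improved by a power of $n$, and we have found the limit of this improvement, including the constant on compact subintervals of $(0,1)$.

On the whole interval $(0,1)$ we have determined only the rate.
The two ends of the $qZ$ curve are linked through the median, and we do not know whether this changes the constant.
The exact constants under contamination and under adaptation are also open.
Finally, the estimators of Theorem~\ref{th:exact} require $\beta$ and $L$, and our comparisons concern the worst case for large $n$.
We have not examined how much the new estimators gain at the sample sizes and distributions used in the simulations of \cite{JRP2023}.

\end{document}
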